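# Approximation of Stability Radii for Combinatorial Optimization Problems with Several Optimal Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Leontev's stability radius: how far all $n$ objective coefficients of a binary min–sum problem may move before a non–optimal solution becomes optimal. For problems that are polynomially solvable for every objective vector, it is known to be computable in polynomial time when the optimum is unique. We show that with ties, for every $\tau>0$, it is NP–hard to approximate within $2^{n^{1-\tau}}$ for one such problem, and within $n^{1-\tau}$ for the assignment problem on planar graphs. The factors $2^{O(n\log n)}$ and $n$, respectively, are attainable. For shortest paths in acyclic digraphs we give a polynomial time approximation scheme and show that exact calculation is NP–hard. For the traveling salesman problem the radius is $\Sigma_2^p$–hard to calculate.

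**Keywords:** Stability radius, Multiple optima, Sensitivity analysis, Approximation scheme, Weak sharp minima, Computational complexity

## 1 Introduction

We consider problems of the form

$$(P):\ \min\{cx \mid x\in X\},$$

where $c$ is a rational vector and $X\subseteq\{0,1\}^n$ is nonempty and independent of $c$. We call (P) *polynomially solvable* if it can be solved in polynomial time for every objective vector. Let $F$ be the set of optimal solutions for the given $c$.

Suppose that the first $w$ components of $c$ are unstable. The *stability radius* $\rho$ of $F$ is the supremum of all $r$ with the following property: if each unstable component changes by at most $r$, then every optimal solution of the new instance belongs to $F$. Unless stated otherwise, $w=n$. This is the radius introduced by Leontev [12]. Sotskov, Leontev and Gordeev [16] survey the formulas, bounds and algorithms for special cases that grew out of his work.

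A central question in this area is whether stability analysis is harder than optimization. Ramaswamy and Chakravarti [14] and Van Hoesel and Wagelmans [18] showed, for a single unstable coefficient, that it is not easier. Chakravarti and Wagelmans [3] proved a converse: the radius within which *one given* solution stays optimal, or $\epsilon$–optimal, can be found by solving polynomially many instances of (P). If the optimum is unique, this yields $\rho$. If there is a tie, however, each individual optimal solution has radius zero, while $\rho$ is positive, and their method does not determine it.

Some neighboring results are known. Hardness arises for paths in graphs with circuits (Gordeev [10]), but there a perturbation may create negative circuits, so that the optimization problem itself becomes hard. Chanas and Zieliński [4] showed that it is NP–hard to decide whether a given arc of an acyclic digraph with interval lengths can lie on an optimal path. Friedlander [7] has recently bounded the radius for randomly perturbed costs, where the optimum is almost surely unique. To our knowledge, the approximability of $\rho$ in the presence of ties has not been determined.

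In this paper we show that the theorem of [3] does not extend to $\rho$, even approximately, and that polynomially solvable problems differ widely in what can be achieved. To approximate within a factor $A$ means to return a number in $[\rho/A,\rho]$. For every fixed $\tau>0$, our main results are as follows.

| Problem | Achievable in polynomial time | NP–hard |
|---|---|---|
| Shortest path in an acyclic digraph | factor $1+\tau$ | exact value |
| Assignment in a graph with $n$ edges | factor $n$ | factor $n^{1-\tau}$, even for planar graphs |
| Polynomially solvable problems in general | factor $2^{O(n\log n)}$, for each such problem | factor $2^{n^{1-\tau}}$, for one such problem |

We also show that two optimal solutions suffice for NP–hardness in the minimum cut problem, and we classify the assignment problem on all minor–closed classes of graphs. Finally, we extend the hardness results to $\epsilon$–optimal solutions, to error bounds for linear programs, and to the traveling salesman problem.

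## 2 Approximating stability radii for general min–sum problems

### 2.1 An expression for the radius

Define

$$g(x)=cx-\min_{y\in X}cy,\qquad d(x,y)=\sum_{i=1}^w|x_i-y_i|,\qquad d(x,F)=\min_{y\in F}d(x,y).$$

The following formula is classical (see [12, 16]). A ratio with denominator zero, and a minimum over the empty set, are read as $\infty$.

**Lemma 2.1** $\displaystyle \rho=\min_{x\in X\setminus F}\ g(x)/d(x,F)$.

**Proof.** If $x\notin F$ is optimal after changes of size at most $r$, then $g(x)\le r\,d(x,y)$ for every $y\in F$. Conversely, let $x\notin F$ and $r>g(x)/d(x,F)$. Add $r(1-2x_i)$ to $c_i$ for each $i\le w$. For every $y\in F$, the new value of $x$ minus that of $y$ is $g(x)-r\,d(x,y)<0$. Hence no member of $F$ remains optimal. □

### 2.2 Two optimal solutions

Let $H$ be a connected multigraph with vertex set $V$, and let $e(S)$ be the number of edges leaving $S\subseteq V$. Its isoperimetric number is

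$$h=\min_{\emptyset\ne S\ne V}\frac{e(S)}{\min\{|S|,|V\setminus S|\}}.$$

Add vertices $s$ and $t$, join both to every vertex of $V$, and give all edges cost 1. Let $X$ consist of the edge sets of the $s$–$t$ cuts.

The cut defined by $S\cup\{s\}$ costs $|V|+e(S)$, so only $S=\emptyset$ and $S=V$ are optimal. Its distance to $F$ is $e(S)+2\min\{|S|,|V\setminus S|\}$. Lemma 2.1 gives $\rho=h/(h+2)$. In particular, the costs stay positive within the radius. Since calculating $h$ is NP–hard (Mohar [13]), we have the following result.

**Theorem 2.1** *Calculating $\rho$ is NP–hard for the minimum $s$–$t$ cut problem with unit costs and exactly two minimum cuts.*

### 2.3 Arbitrarily many optimal solutions

We now construct a polynomially solvable problem whose radius is exponentially hard to approximate. An instance is specified by a Boolean formula $\varphi$ in $N$ variables and an integer $k$. The $n=2Nk$ components are divided into $k$ blocks of size $2N$. There are two kinds of feasible solutions.

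- A solution of *type* $j\in\{1,\dots,k+1\}$ is any vector with $N+1$ ones in each block $i<j$, with $N-1$ ones in block $j$ (if $j\le k$), and with $N$ ones in each block $i>j$.
- A *special* solution has every block equal to $(a,\mathbf 1-a)$, for one satisfying assignment $a$ of $\varphi$.

**Lemma 2.2** *This problem is polynomially solvable.*

**Proof.** Take any objective vector. Let $f_i(q)$ be the sum of the $q$ smallest coefficients in block $i$, let $T_i$ be a set of $N$ components attaining $f_i(N)$, and put

$$\Delta_i=f_i(N+1)+f_i(N-1)-2f_i(N)\ge0.$$

This is the difference between the $(N+1)$–th and the $N$–th smallest coefficient. Therefore every $N$–subset of block $i$ other than $T_i$ costs at least $f_i(N)+\Delta_i$.

A best solution of each type is found by sorting. Average their values, with weight $2^{-j}$ for type $j\le k$ and weight $2^{-k}$ for type $k+1$. In block $i$, the cardinalities $N-1$ and $N+1$ each receive weight $2^{-i}$. Hence one of these solutions costs at most

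$$\sum_{i=1}^k\big(f_i(N)+2^{-i}\Delta_i\big).$$

A special solution that differs from $T_i$ in every block $i$ cannot be cheaper. A special solution is determined by any one of its blocks, so at most $k$ candidates remain. Each is checked by evaluating $\varphi$ once. □

Now give every component of block $i$ the cost $2^{i-1}$. Up to a common constant, the types $1,\dots,k$ have value $-1$, special solutions have value $0$, and type $k+1$ has value $2^k-1$. Thus $F$ consists of the first $k$ types.

A solution of type $k+1$ has $g=2^k$ and distance 2 to $F$. A special solution has $g=1$ and distance 1. Consequently, $\rho=1$ if $\varphi$ is satisfiable, and $\rho=2^{k-1}$ otherwise. For fixed $\tau$, a value of $k$ polynomial in $N$ gives $k-1>(2Nk)^{1-\tau}$. This proves the next theorem.

**Theorem 2.2** *There is a polynomially solvable problem (P) for which, for every $\tau>0$, it is NP–hard to approximate $\rho$ within $2^{n^{1-\tau}}$.*

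The exponent of $n$ in this bound is best possible.

**Theorem 2.3** *If (P) is polynomially solvable, then $\rho$ can be approximated within $2n\cdot n!$ in polynomial time.*

**Proof.** Scale $c$ to be integral. Maximizing $cx$ detects the case $F=X$, so assume $F\ne X$. We can optimize any linear function over $F$ by adding a large multiple of $c$ to it.

We first find the affine hull of $F$ by the standard procedure. Keep a set of affinely independent members of $F$. Minimize and maximize over $F$ each equation of their affine hull, and add a violating solution whenever one is found. By Cramer's rule, the final equations $A_ix=b_i$ can be taken integral, with the entries of $A_i$ at most $n!$ in absolute value.

Since $cx$ is constant on the affine hull, every $x\in X\setminus F$ violates one of the equations. Thus $D(x)=\max_i|A_ix-b_i|$ satisfies

$$d(x,F)/n\le 1\le D(x)\le n!\,d(x,F).$$

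For $\sigma=\min_{x\notin F}g(x)/D(x)$ we obtain $\sigma/n\le\rho\le n!\,\sigma$.

A number $r\ge0$ is at most $\sigma$ exactly when $g(x)\pm r(A_ix-b_i)\ge0$ for all $x\in X$, all $i$ and both signs. This is tested by solving at most $2n$ instances of (P). As $1/(n\cdot n!)\le\sigma\le\|c\|_1$, polynomially many tests give an $r\in[\sigma/2,\sigma]$. We return $r/n$. □

## 3 Approximating stability radii for assignment problems

In this section $X$ is the set of perfect matchings of a bipartite graph with $n$ edges. We call the vertices on the two sides rows and columns.

Fix an optimal dual solution. A perfect matching is non–optimal exactly when it contains an edge of positive reduced cost. Forcing each such edge in turn, we find the smallest positive value $g_0$ of $g$ in polynomial time. Lemma 2.1 gives

$$g_0/n\le\rho\le g_0. \tag{1}$$

We will show that this elementary estimate can hardly be improved.

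### 3.1 Planar graphs

We reduce from satisfiability of formulas in which each clause has only negative or only positive literals, which is NP–complete [9]. Let there be $N$ variables and $M$ clauses. We may assume that clauses $1,\dots,j_0$ are negative and the others positive, with $1\le j_0<M$. Choose an integer $L\ge2$ and put $P=(M+1)L$.

For each variable we construct a *band*. It consists of an upper path and a lower path,

$$a_0\,b_1\,a_1\,b_2\cdots b_P\,a_P\qquad\text{and}\qquad b'_0\,a'_1\,b'_1\,a'_2\cdots a'_P\,b'_P,$$

where the letters $a$ denote rows and the letters $b$ columns, together with some *rungs* $a_pb'_p$. The rungs are the following.

- Rungs $0$ and $P$ are always present.
- For each clause $j$, rung $jL-1$ is present unless the variable occurs positively in clause $j$.
- For each clause $j$, rung $jL$ is present unless the variable occurs negatively in clause $j$.

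Place the bands below one another. For each clause $j$, join $a'_{jL}$ in each band to $b_{jL}$ in the next. Join a new row $s$ to all vertices $b_{jL}$ of the first band, and a new column $t$ to all vertices $a'_{jL}$ of the last. Finally, draw the edge $st$ around the side.

The graph is planar and bipartite, and $n=O(NML)$. The edge $st$ has cost 1 and all other edges have cost 0.

**Lemma 3.1** *If the formula is unsatisfiable, then $\rho\ge1/(4N+2)$. If it is satisfiable, then $\rho\le1/L$.*

**Proof.** Consider a perfect matching $x$ containing $st$. Each band has equally many rows and columns. The columns of the first band can only be matched within that band, so they use all of its rows. By induction, every band is matched internally.

The upper path has one more row than columns, so each band uses exactly one rung, say rung $p$. Any rung may be chosen, and it determines the rest of the band. For $q\le p$ the matching contains $b_qa_{q-1}$ and $a'_qb'_{q-1}$. For $q>p$ it contains $b_qa_q$ and $a'_qb'_q$.

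Let $q=jL$. We say that the variable *looks true* at clause $j$ if $p\ge q$, and *looks false* otherwise. In these two cases, respectively,

$$b_q\,a_{q-1}\,b'_{q-1}\,a'_q\qquad\text{and}\qquad b_q\,a_q\,b'_q\,a'_q \tag{2}$$

is an alternating path through the band, provided its rung is present. The rung is missing exactly when the way the variable looks satisfies clause $j$.

If no variable satisfies clause $j$ in this sense, the paths (2) combine into an alternating cycle through $st$ with $4N+2$ edges. Exchanging along it gives a matching of cost 0. This occurs for at least one $x$, since we can falsify a given clause by using rungs $0$ and $P$. Hence $F$ consists of the matchings that avoid $st$, and

$$1/\rho=\max\{d(x,F)\mid st\in x\}.$$

Suppose that $d(x,F)>4N+2$. Then every clause is satisfied by the way some variable looks at it. Give each variable the value it appears to have at clause $j_0$. A variable that looks false at some $j\le j_0$ also looks false at $j_0$. A variable that looks true at some $j>j_0$ also looks true at $j_0$. The formula is therefore satisfied, which proves the first statement.

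Now take a satisfying assignment. Let $x$ use rung $P$ for true variables and rung $0$ for false ones. For any $y\in F$, the symmetric difference of $x$ and $y$ contains an alternating cycle through $st$.

Let $V_j$ consist of the six vertices occurring in (2) for $q=jL$, taken over all bands. Apart from $s$ and $t$, the vertices outside these sets have degree two. They are the interior vertices of paths with at least $2L-2\ge L$ edges. A cycle through $st$ with fewer than $L$ edges must therefore lie in a single set $V_j\cup\{s,t\}$. If it is alternating, it must cross each band along the path (2). This is impossible, because clause $j$ is satisfied. Thus $d(x,F)\ge L$. □

For fixed $\tau$, a value of $L$ polynomial in $NM$ makes $L/(4N+2)$ larger than $n^{1-\tau}$.

**Theorem 3.1** *For every $\tau>0$, it is NP–hard to approximate the radius of the assignment problem within $n^{1-\tau}$. This holds even for planar graphs in which one edge has cost 1 and all others have cost 0.*

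Adding 1 to every cost does not change the radius, so requiring non–negative perturbed costs does not help.

For full $m\times m$ cost matrices, give the missing edges cost $2m$. A matching that uses one of them has ratio at least 1 in Lemma 2.1 and does not affect the radius. Thus the factor $m^{1-\tau}$ is NP–hard, while the argument for (1) gives the factor $2m$.

### 3.2 Minor–closed classes of graphs

**Theorem 3.2** *Consider the assignment problem on the bipartite members of a fixed minor–closed class of graphs. If the class omits some planar graph, then $\rho$ can be calculated exactly in polynomial time. Otherwise, for every $\tau>0$, approximation within $n^{1-\tau}$ is NP–hard.*

**Proof.** The second statement is Theorem 3.1. In the first case the class has bounded treewidth [15], and a tree decomposition with bags of constant size $b$ can be found in polynomial time [1]. We process it from the leaves, introducing each edge once.

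At a node, call a matching of the processed edges *partial* if it covers all vertices that have left the bags. The *record* of a partial matching $x$ has two parts. The first is the subset of the bag covered by $x$. The second lists, for each subset $B$ of the bag, the least distance from $x$ to a partial matching that covers exactly $B$ in the bag and uses only edges of reduced cost zero. This distance is $\infty$ if there is no such matching.

There are at most $2^b(n+2)^{2^b}$ records. When a vertex is introduced or forgotten, an edge is decided, or two subtrees are joined, the new record is determined by the old records and that decision. It therefore suffices to keep one cheapest partial matching per record.

At the root we obtain a cheapest perfect matching for each value of $d(x,F)$. Lemma 2.1 then gives $\rho$. □

## 4 Approximating stability radii for shortest path problems

In this section $X$ is the set of $s$–$t$ paths of an acyclic digraph with $n$ arcs. We assume that every arc lies on such a path.

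### 4.1 Exact calculation

The following reduction adapts the forbidden pairs construction of Gabow, Maheshwari and Osterweil [8].

**Theorem 4.1** *Calculating $\rho$ is NP–hard for shortest paths in acyclic digraphs with costs 0 and 1. There is no fully polynomial approximation scheme unless P = NP.*

**Proof.** Given a formula in conjunctive normal form, arrange the following layers in order, and number them $0,\dots,\Lambda$:

- the vertex $s$;
- for each variable, a layer containing its two literals;
- a vertex $p$, and then a vertex $q$;
- for each clause, a layer containing its literals;
- the vertex $t$.

Join consecutive layers completely. If a vertex in variable layer $i$ and a vertex in clause layer $j$ represent opposite literals, connect them by a new path with $2\Lambda-(j-i)$ arcs. Also connect $s$ to $t$ by a new path with $\Lambda+1$ arcs. Only the arc $pq$ has cost 1.

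A non–optimal path $x$ visits every layer. An optimal path uses exactly one of the new paths. The new $s$–$t$ path has distance $2\Lambda+1$ from $x$. Any other optimal path has distance at least $2\Lambda$, and equality is attainable exactly when $x$ visits both ends of its new path. Hence $1/\rho$ equals $2\Lambda+1$ if the formula is satisfiable, and $2\Lambda$ otherwise. □

### 4.2 An approximation scheme

In this subsection $w$ is arbitrary. For every pair of vertices and every integer $h$, fix one cheapest path between them among those with exactly $h$ unstable arcs, if there is one. These paths, together with the single arcs, will be called *pieces*. There are $O(n^3)$ pieces, and dynamic programming finds them.

We will show that the minimum in Lemma 2.1 is nearly attained by a concatenation of a constant number of pieces. For the analysis, assume that $\rho$ is finite and scale the costs so that $\rho=1$. Scaling does not affect the pieces. Then $g(z)\ge d(z,F)$ for all paths $z$, and we fix a path $x\notin F$ for which equality holds.

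Reduce the costs by the distances from $s$. The reduced costs are non–negative and sum to $g(z)$ on each $s$–$t$ path $z$. For an arc set $S$, let $g(S)$ be its reduced cost and $\nu(S)$ its number of unstable arcs.

Fix $0<\alpha\le1/4$. For $\lambda\in\{0,\alpha\}$ define the additive functions

$$u=g+\nu,\qquad l_\lambda=g-\nu-\lambda u,\qquad u_\lambda=g+\nu+\lambda u,$$

and put

$$R_\lambda(z)=\max_{y\in X}\{l_\lambda(z\setminus y)-u_\lambda(y\setminus z)\}\ge0 .$$

A *window* of $z$ is a subpath $W$. If $Q$ is a path with the same ends, the *$\lambda$–gain* of replacing $W$ by $Q$ is $l_\lambda(W)-u_\lambda(Q)$. A bound on the gain of a window will mean a bound for every $Q$.

Since the digraph is acyclic, any $y\in X$ arises from $z$ by replacing arc–disjoint windows between consecutive common vertices. Conversely, replacing arc–disjoint windows always gives a path. Arcs shared by $W$ and $Q$ only lower the gain, because $l_\lambda\le u_\lambda$. It follows that $R_\lambda(z)$ *is the largest total $\lambda$–gain of a family of arc–disjoint windows of* $z$.

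We also have

$$R_0(z)=\max_{y\in X}\{g(z)-g(y)-d(z,y)\}=g(z)-d(z,F), \tag{3}$$

since $g(y)+d(z,y)\ge d(y,F)+d(z,y)\ge d(z,F)$, with equality for a nearest $y\in F$. In particular, $R_0(x)=0$.

**Lemma 4.1** *Let $R_\lambda(z)=0$, and let a subpath of $z$ be cut into segments. Replace each segment $S$ by a path $S'$ with the same ends. Suppose that $l_\lambda(S')\le l_\lambda(S)$, and that $S'$ is a single arc or has $u(S')\le\theta$. Then every window inside the new subpath has $\lambda$–gain at most $5\theta$.*

**Proof.** Extend the window $W$ to the nearest segment boundaries, by subpaths $A$ and $B$. Then $u(A),u(B)\le\theta$. Let $V$ be the part of $z$ between these boundaries. For every replacement $Q$ of $W$,

$$l_\lambda(AWB)\le l_\lambda(V)\le u_\lambda(AQB).$$

The gain is therefore at most $(u_\lambda-l_\lambda)(A\cup B)\le4(1+\lambda)\theta\le5\theta$. □

It is natural to replace short segments of $x$ by pieces. The difficulty is that this may remove almost all of $g(x)$, so that small errors ruin the ratio. The next proof shows that in this event a smaller part of $x$ could have been used instead. Its second step is a finite form of Ekeland's variational principle [6]. Its third step is an energy increment argument of the kind used for Szemerédi's regularity lemma.

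**Lemma 4.2** *There is a number $K$, depending only on $\alpha$, such that some path $z'\notin F$ is a concatenation of at most $K$ pieces and satisfies $g(z')\le(1+6\alpha)\,d(z',F)$.*

**Proof.** Put

$$\beta=\alpha/4,\qquad \mu=\beta/40,\qquad\gamma=\beta\mu/12,\qquad\eta=\alpha\gamma/6 .$$

Call $(z,I)$ *admissible* if $z\in X\setminus F$, $I$ is a common subpath of $z$ and $x$, and

$$R_0(z)+g(z\setminus I)\le\beta\,g(z). \tag{4}$$

The pair $(x,x)$ is admissible. Choose an admissible pair for which $k=g(z)$ is smallest.

*Step 1: the reduced cost of $z$ lies in one window.* Among the members of $F$ nearest to $z$, choose $y$ differing from $z$ in as few windows $W_1,\dots,W_m$ as possible. Each has $g(W_i)>0$, since otherwise $y$ could use $W_i$.

Let $z_i$ follow $W_i$ and agree with $y$ elsewhere. From $d(z,y)=d(z,z_i)+d(z_i,y)$ it follows that $d(z_i,F)=d(z_i,y)$. By (3), each side of (4) is then the sum of the corresponding sides for the pairs $(z_i,I\cap W_i)$. One of these pairs is admissible, so the minimality of $k$ forces $m=1$.

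Write $W=W_1$ and replace $I$ by $I\cap W$. We have $g(W)=k$ and $\nu(W)\le d(z,F)\le k$, so $u(W)\le2k$. By (3) and (4), $d(z,F)$ is a positive integer, so $k\ge1$.

*Step 2: removing all positive $\alpha$–gains.* Let $z^+$ attain the maximum defining $R_\alpha(z)$. We may assume that each window in which it differs from $z$ has positive $\alpha$–gain.

The path $z^+$ minimizes $g(y)+(\nu+\alpha u)(z\triangle y)$ over $y\in X$. Hence $g(z^+)\le k$, and the triangle inequality gives $R_\alpha(z^+)=0$. Furthermore,

$$0\le R_\alpha(z)\le R_0(z)-\alpha\,u(z\triangle z^+),$$

so $u(z\triangle z^+)\le\beta k/\alpha=k/4$.

Each replaced window has positive $0$–gain. It therefore shares an arc with $W$, and, as $R_0(x)=0$, it is not contained in $I$. Thus the arcs of $I$ that survive in $z^+$ form a subpath $J$, and

$$g(J)\ge k-\beta k-k/4\ge k/2 .$$

Moreover, $J$ and all arcs of $z^+$ with positive reduced cost lie in a subpath $C_0$ with $u(C_0)\le9k/4$.

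Extend $C_0$ on each side by a *margin* containing $\lceil k\rceil\le2k$ unstable arcs, or up to $s$ or $t$ if there are fewer. The resulting subpath $C$ has $u(C)\le7k$. We call the two remaining parts of $z^+$, which may be empty, its *tails*.

*Step 3: replacing segments by pieces.* Let $\mathcal P_0$ be the partition of $C$ obtained by cutting at the ends of $C_0$ and of $J$. Define

$$N_0=5,\qquad\theta_{j+1}=\eta/N_j,\qquad N_{j+1}=N_j+\lceil14/\theta_{j+1}\rceil .$$

Obtain $\mathcal P_{j+1}$ by cutting each segment of $\mathcal P_j$ greedily into maximal subpaths that are single arcs or have $u\le\theta_{j+1}k$. Two consecutive new subpaths of one segment together have $u>\theta_{j+1}k$. Hence $\mathcal P_j$ has at most $N_j$ segments for every $j$.

For $j\ge1$, call $S\in\mathcal P_j$ *small* if $u(S)\le\theta_jk$. For a small segment, let $S'$ minimize $u$ among the paths with the same ends and with $l_\alpha(S')\le l_\alpha(S)$. For fixed $\nu$, both $u$ and $l_\alpha$ increase with $g$, so $S'$ can be chosen to be a piece. Every other segment is a single arc, and we put $S'=S$. Since $l_0=l_\alpha+\alpha u$ and $2g=l_0+u$, we always have

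$$u(S')\le u(S),\qquad l_0(S')\le l_0(S),\qquad g(S')\le g(S). \tag{5}$$

Let $E_j=\sum_{S\in\mathcal P_j}u(S')$. For a small $S\in\mathcal P_j$, the replacements of its parts in $\mathcal P_{j+1}$ form a candidate for $S'$. A segment that is not small is not small at the next level either. Therefore $0\le E_1\le E_2\le\dots\le7k$, and for some $j\le\lceil7/\eta\rceil$,

$$E_{j+1}-E_j\le\eta k .$$

Construct $z'$ from $z^+$ by replacing every $S\in\mathcal P_{j+1}$ by $S'$, and each nonempty tail by the piece with the same ends and the same $\nu$. Then $z'$ consists of at most $K=N_{\lceil7/\eta\rceil+1}+2$ pieces. By (5), $g(z')\le k$, the margins and tails still have reduced cost zero, and each margin keeps its number of unstable arcs.

We claim that

$$R_\alpha(z')\le6\eta k. \tag{6}$$

Consider arc–disjoint windows of $z'$ with positive $\alpha$–gains. None contains an arc of a tail. Indeed, such a window either has $g=0$ or contains a full margin with $\nu\ge k$, and in both cases $l_\alpha\le0$.

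At most $N_j$ of the windows have a cutting point of $\mathcal P_j$ in their interior. By Lemma 4.1, applied to $z^+$, their total gain is at most $5N_j\theta_{j+1}k=5\eta k$.

Each remaining window lies between the ends of one segment $S\in\mathcal P_j$. This segment is small, since otherwise the window would be an arc of $z^+$ and would have no positive gain. Carry out all these replacements. Each lowers $l_\alpha$, and lowers $u$ by at least its gain. Between the ends of each $S$ we thus still have a candidate for $S'$. The total gain of these windows is therefore at most $E_{j+1}-E_j\le\eta k$. This proves (6).

*Step 4: the path $z'$ has $g(z')\ge\gamma k$.* Suppose that $g(z')<\gamma k$. From now on, segments are those of $\mathcal P_{j+1}$. Each has $g(S)\le\gamma k$, because it is either small, with $\theta_{j+1}\le\gamma$, or an arc of $z'$.

As $g(J)\ge k/2$, we can find three adjacent subpaths $J_1,J_2,J_3$ of $J$, in this order, each a union of segments, such that

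$$g(J_1),\,g(J_3)\in[k/8,\ k/8+\gamma k],\qquad g(J_2)\in[\mu k,\ \mu k+\gamma k].$$

Let $J_i'$ be the part of $z'$ that replaces $J_i$, and let $h_i$ be obtained from $z'$ by putting $J_i$ back. Then $J_i$ is a common subpath of $h_i$ and $x$, and

$$g(h_i\setminus J_i)\le\gamma k,\qquad 0<g(h_i)<k .$$

We will show that one of the pairs $(h_i,J_i)$ is admissible, contrary to the choice of $k$.

In a family of arc–disjoint windows of $h_i$, those with no arc in $J_i$ have total $0$–gain at most $\gamma k$. Those contained in $J_i$ have no positive gain, since $R_0(x)=0$. There are at most two others. Hence, if $G\ge0$ bounds the $0$–gain of every window that shares an arc with $J_i$, then

$$R_0(h_i)+g(h_i\setminus J_i)\le2G+2\gamma k. \tag{7}$$

First suppose that $\nu(J_1')$ and $\nu(J_3')$ are both at least $2\mu k$. A window of $h_2$ with positive gain has $\nu<g(h_2)\le2\mu k$. If it shares an arc with $J_2$, it must lie within $J_1'J_2J_3'$. By (5), Lemma 4.1 applies to this subpath, with $x$ as the original path and $\lambda=0$. We may therefore take $G=5\gamma k$. The right hand side of (7) becomes $12\gamma k=\beta\mu k\le\beta g(h_2)$, so $(h_2,J_2)$ is admissible.

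Otherwise, $\nu(J_i')<2\mu k$ for $i=1$ or $i=3$. Let $U$ be a window of $h_i$ sharing an arc with $J_i$. Extend $U\cap J_i$ to the smallest union $V$ of whole segments, and let $V'$ be its replacement in $z'$. The extension lowers $l_0$ by at most $2\gamma k$. Since $R_0(x)=0$,

$$l_0(V)\le u(V')\le u(J_i')\le(2\mu+\gamma)k .$$

The gain of $U$ is at most

$$l_0(U)\le\gamma k+l_0(U\cap J_i)\le(2\mu+4\gamma)k.$$

With this value of $G$, the right hand side of (7) is $(4\mu+10\gamma)k\le5\mu k=\beta k/8\le\beta g(h_i)$. So $(h_i,J_i)$ is admissible. Both cases give a contradiction.

*Step 5: the ratio.* By Step 4, $z'\notin F$, and (6) gives $R_\alpha(z')\le\alpha g(z')$. Comparing $z'$ with a nearest member of $F$ gives

$$R_\alpha(z')\ge(1-\alpha)g(z')-(1+\alpha)d(z',F).$$

Therefore $g(z')/d(z',F)\le(1+\alpha)/(1-2\alpha)\le1+6\alpha$. □

The algorithm enumerates the $n^{O(K)}$ non–optimal $s$–$t$ paths that consist of at most $K$ pieces. For fixed $z$, the distance $d(z,y)$ is an affine function of the binary vector $y$, the fact on which [3] rests. Hence $d(z,F)$ is found by one shortest path calculation on the arcs of reduced cost zero.

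By Lemmas 2.1 and 4.2, the least ratio $g(z)/d(z,F)$ encountered lies between $\rho$ and $(1+6\alpha)\rho$. This also covers $\rho=\infty$. We return that ratio divided by $1+6\alpha$, and obtain the main algorithmic result.

**Theorem 4.2** *For shortest paths in acyclic digraphs, with arbitrary rational costs and any set of unstable arcs, $\rho$ can be approximated within $1+\tau$ in polynomial time for every fixed $\tau>0$.*

The constant $K$ is very large, so the scheme settles the approximability of the radius without being a practical method.

## 5 Extensions

### 5.1 Approximate solutions

Ties disappear under a small perturbation of the data, but the hardness returns once a tolerance is allowed. For positive costs and a fixed rational $\epsilon>0$, call $x$ $\epsilon$–optimal if $cx\le(1+\epsilon)cy$ for all $y\in X$. Define $\rho_\epsilon$ as we defined $\rho$, with the set of $\epsilon$–optimal solutions in place of $F$. This is the accuracy of the data needed to ensure that an exact solver returns a solution that is $\epsilon$–optimal for the true costs.

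In the instance of Subsection 3.1, add a common constant to all costs so that the optimal value becomes $1/(2\epsilon)$. Then add $\kappa2^{-i}$ to the cost of edge $i$, where $\kappa=1/((1+\epsilon)L^2)$. All perfect matchings now have different values, and the $\epsilon$–optimal ones form exactly the old set $F$.

Both radii are distances, in the maximum norm, to the set of objective vectors for which some $x\notin F$ is optimal. This set is invariant under adding a common constant. Hence $|\rho_\epsilon-\rho|\le\kappa$, and Lemma 3.1 gives the following.

**Theorem 5.1** *For every fixed rational $\epsilon>0$ and every $\tau>0$, it is NP–hard to approximate $\rho_\epsilon$ within $n^{1-\tau}$ for the planar assignment problem, even if all feasible solutions have different values.*

### 5.2 Error bounds for linear programs

The modulus of weak sharpness (Burke and Ferris [2]) of the linear program $\min\{cz\mid z\in\operatorname{conv}X\}$, in the $\ell_1$ norm, is the largest $r$ such that

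$$g(z)\ge r\cdot\operatorname{dist}_1(z,\operatorname{conv}F)\qquad\text{for all }z\in\operatorname{conv}X .$$

By convexity of the distance, it suffices to check $z\in X$. For binary $z$ the distance equals $d(z,F)$, so the modulus equals $\rho$. For a unique optimum this identity is noted in [7]. Theorem 3.1 therefore shows that this error bound constant is NP–hard to approximate within $n^{1-\tau}$, even for the linear program of a planar assignment problem.

### 5.3 The traveling salesman problem

For the problem originally studied in [12], ties raise the complexity by one level of the polynomial hierarchy.

**Theorem 5.2** *For every $\tau>0$, it is $\Sigma_2^p$–hard to approximate the radius of the symmetric traveling salesman problem with $m$ cities within $m^{1-\tau}$.*

**Proof.** Given a formula $\psi(a,b)$ in conjunctive normal form, it is $\Sigma_2^p$–complete to decide whether some $a$ makes $\psi(a,\cdot)$ unsatisfiable [17]. By adding one new $a$–variable to all clauses, we may assume that $\psi$ is satisfiable. Add a further new variable $v$ to all clauses.

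Apply the textbook reduction to the directed Hamiltonian cycle problem [11, Section 8.5]. Each variable is represented by a bidirected path, which a Hamiltonian cycle traverses in one of two directions. The combinations of directions that occur are exactly the satisfying assignments. These paths may be lengthened freely.

Give cost 1 to an arc of the path of $v$ that is used exactly when $v$ is true, and cost 0 to all other arcs. Let $m_0$ be the number of vertices. Then insert $L$ new vertices into the path of each $a$–variable.

The optimal cycles are those with $v$ false. Every $a$ occurs in some cycle with $v$ true. Two cycles with the same $a$ are at distance at most $2m_0$, and two cycles with different $a$ are at distance at least $L$. Hence $\rho\ge1/(2m_0)$ if every $\psi(a,\cdot)$ is satisfiable, and $\rho\le1/L$ otherwise.

The usual replacement of each vertex by a path of three vertices makes the graph undirected and preserves these distances. Missing edges receive cost $2m$, so tours using them have ratio at least 1 in Lemma 2.1. A value of $L$ polynomial in $m_0$ completes the proof. □

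The method of [3] calculates the radius of a single tour with polynomially many calls to a traveling salesman solver. By Theorem 5.2, no polynomial time algorithm with such a solver approximates the radius of the set of optimal tours within $m^{1-\tau}$, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$ and the polynomial hierarchy collapses (see [5, 17]).

## References

[1] Bodlaender, H.L.: A Linear–Time Algorithm for Finding Tree–Decompositions of Small Treewidth, SIAM J. Comput., Vol. 25 (1996) 1305–1317.

[2] Burke, J.V.; Ferris, M.C.: Weak Sharp Minima in Mathematical Programming, SIAM J. Control Optim., Vol. 31 (1993) 1340–1359.

[3] Chakravarti, N.; Wagelmans, A.P.M.: Calculation of Stability Radii for Combinatorial Optimization Problems, Oper. Res. Lett., Vol. 23 (1998) 1–7.

[4] Chanas, S.; Zieliński, P.: The Computational Complexity of the Criticality Problems in a Network with Interval Activity Times, European J. Oper. Res., Vol. 136 (2002) 541–550.

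[5] Du, D.–Z.; Ko, K.–I.: Theory of Computational Complexity, Wiley, New York (2000).

[6] Ekeland, I.: On the Variational Principle, J. Math. Anal. Appl., Vol. 47 (1974) 324–353.

[7] Friedlander, M.P.: Smoothed Analysis of Stability Radii over 0/1 Polytopes, arXiv:2611.01584 (2026).

[8] Gabow, H.N.; Maheshwari, S.N.; Osterweil, L.J.: On Two Problems in the Generation of Program Test Paths, IEEE Trans. Software Eng., Vol. 2 (1976) 227–231.

[9] Garey, M.R.; Johnson, D.S.: Computers and Intractability, Freeman, San Francisco (1979).

[10] Gordeev, E.N.: Stability of a Solution in the Shortest Path Problem on a Graph (in Russian), Diskret. Mat., Vol. 1, No. 3 (1989).

[11] Kleinberg, J.; Tardos, É.: Algorithm Design, Addison–Wesley, Boston (2006).

[12] Leontev, V.K.: Stability of the Travelling Salesman Problem, USSR Comput. Math. Math. Phys., Vol. 15, No. 5 (1975) 199–213.

[13] Mohar, B.: Isoperimetric Numbers of Graphs, J. Combin. Theory Ser. B, Vol. 47 (1989) 274–291.

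[14] Ramaswamy, R.; Chakravarti, N.: Complexity of Determining Exact Tolerances for Min–Sum and Min–Max Combinatorial Optimization Problems, Working Paper WPS-247/95, Indian Institute of Management, Calcutta (1995).

[15] Robertson, N.; Seymour, P.D.: Graph Minors. V. Excluding a Planar Graph, J. Combin. Theory Ser. B, Vol. 41 (1986) 92–114.

[16] Sotskov, Yu.N.; Leontev, V.K.; Gordeev, E.N.: Some Concepts of Stability Analysis in Combinatorial Optimization, Discrete Appl. Math., Vol. 58 (1995) 169–190.

[17] Stockmeyer, L.J.: The Polynomial–Time Hierarchy, Theoret. Comput. Sci., Vol. 3 (1976) 1–22.

[18] Van Hoesel, C.P.M.; Wagelmans, A.P.M.: On the Complexity of Postoptimality Analysis of 0/1 Programs, Discrete Appl. Math., Vol. 91 (1999) 251–263.
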